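\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bT}{\boldsymbol{T}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\tY}{\widetilde{\bY}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{On the Window Length Needed to Undo a Decoder Mismatch by Pre-Processing}
\author{Claude}
\date{Autonomous unpublished manuscript}
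\maketitle

\begin{abstract}
This paper asks how much of the output of a discrete memoryless channel (DMC) a pre-processor must see for a fixed mismatched decoder to approach the Shannon capacity. We first characterize the metrics for which seeing the whole output suffices on every DMC. When the decoder accepts the output alphabet of the channel, almost every metric is of this kind. We then let each processed symbol depend only on the outputs within distance $k$, and prove that the gap to capacity has exact order $\sqrt{\log k/k}$ in two regimes. Both assume a unique capacity-achieving input distribution and an output that every input can produce. In the first, the metric satisfies a non-degeneracy condition and the logarithm of the size of the decoder's alphabet is below the entropy of the symbol posterior, as in hard-decision decoding of finely quantized BPSK. The second has no such bottleneck: the decoder accepts the output alphabet, the channel is strictly positive with a uniform optimal output and distinct posteriors, and the law holds for almost every metric that a relabeling of the outputs does not already repair. The converses allow all codebooks and all stochastic, time-varying and codebook-dependent pre-processors with the given window.
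\end{abstract}

\section{Introduction}
A decoder that maximizes a fixed additive metric $q$ need not achieve the Shannon capacity $C(W)$ of the channel $W$ on which it is used. Its largest reliable rate, the mismatch capacity $C_q(W)$, has been bounded from both sides in many works (see e.g.\ \cite{CN,MKLS,Book,KG,SBmulticast,SBgenie}).

Solel and Somekh-Baruch \cite{SS} studied the repair of such a decoder by a pre-processing unit placed in front of it, and treated two extremes. For a symbolwise unit they bounded the resulting capacity $C_q^{pre}(W)$. For a vectorwise unit, which stores the entire channel output, they proved that decoding and then re-encoding is optimal, but did not evaluate the capacity $C_q^{pre,vec}(W)$. They pointed out that the two extremes differ in latency and memory. This leaves a basic design question: can pre-processing remove the whole loss due to mismatch, and how much of the channel output must it hold in order to do so?

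We let the $i$th processed symbol depend on the outputs at times $i-k,\dots,i+k$, and denote the corresponding capacity by $C_q^{(k)}(W)$. Theorem~\ref{th:vec} characterizes the metrics for which $C_q^{pre,vec}(W)=C(W)$ for every $W$. In the setting of \cite{SS}, almost every metric qualifies. Our main result, Theorem~\ref{th:main}, is that
\begin{equation}\label{eq:law}
C(W)-C_q^{(k)}(W)=\Theta\Big(\sqrt{\tfrac{\log k}{k}}\Big)
\end{equation}
in the following two regimes. Both concern channels with a unique capacity-achieving input distribution $P$ and an output reachable from all inputs.
\begin{itemize}
\item The decoder is coarse: the logarithm of the size of its alphabet is below the entropy of the posterior of an input symbol given its output. The metric must separate the support of $P$ (Definition~\ref{def:sep}). For binary inputs this only excludes the useless metrics of \cite{SS}.
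\item The decoder accepts the output alphabet, as in \cite{SS}, and the channel is strictly positive with a uniform optimal output and distinct posteriors. Then for almost every metric, either a relabeling of the outputs achieves $C(W)$, or (\ref{eq:law}) holds.
\end{itemize}
Whenever (\ref{eq:law}) holds, no finite window achieves capacity, and a window of order $\delta^{-2}\log(1/\delta)$ is necessary and sufficient to come within $\delta$ of it.

Earlier work on pre-processing with memory concerns random coding rates. Block processing for nearest neighbor decoding of Gaussian codebooks is optimized in \cite{VecGNND}, extending \cite{GNND}, and a codebook-oblivious relay followed by a mismatched decoder is studied in \cite{DWS}. The closest model with bounded processing length is that of Niesen, Fragouli and Tuninetti \cite{NFT}, where relays process fixed-length blocks, the final decoder is optimal, and the emphasis is on long cascades. We are not aware of an earlier converse that gives the order of the loss as a function of the window.

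The main contribution is the converse. It starts from the observation of Peleg, Sanderovich and Shamai \cite{PSS} that good codes give no extrinsic information on a degraded channel. We need a degradation so slight that the true channel imitates it with probability polynomial in $1/k$. We also use conditionally independent copies, which appear in other forms in the converses of \cite{SBgenie,WO}, and Marton's coupling inequality \cite{Marton}. The achievability proof combines Lemma~\ref{lem:cycle} with standard concatenation \cite{Forney} and finite blocklength estimates \cite{PPV}.

\section{General Problem Formulation}
Let $W$ be a DMC from $\calX$ to $\calY$. The decoder accepts symbols from a finite set $\calZ$; in \cite{SS}, $\calZ=\calY$. A metric is a function $q:\calX\times\calZ\to\mathbb{R}$, and $q(\bx,\bz)=\sum_i q(x_i,z_i)$. A uniformly distributed message is sent using a codebook of length $n$, and a pre-processor turns the channel output $\bY$ into $\bZ\in\calZ^n$. The decoder selects the message whose codeword maximizes $q(\cdot,\bZ)$. Ties count as errors, and $P_e$ denotes the average error probability.

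\begin{definition}
A pre-processor has \emph{window $k$} if
\[
Z_i=f_i\big((Y_j)_{|j-i|\le k},\,\Omega\big),\qquad i=1,\dots,n,
\]
where $\Omega$ is independent of the message and the channel. The functions $f_i$ may depend on $n$ and on the codebook.
\end{definition}

\begin{definition}
$C_q^{(k)}(W)$ is the supremum of the rates at which $P_e\to0$ is possible as $n\to\infty$, using pre-processors with the fixed window $k$. Without a restriction on the window, the supremum is denoted $C_q^{pre,vec}(W)$.
\end{definition}

Processing in consecutive blocks of length $k$ is a special case of window $k$. Clearly
\[
C_q^{pre}(W)\le C_q^{(0)}(W)\le C_q^{(1)}(W)\le\dots\le C_q^{pre,vec}(W)\le C(W).
\]
We write $C=C(W)$. Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and maps on letters act on sequences entrywise. ``Almost every'' refers to Lebesgue measure on $\mathbb{R}^{\calX\times\calZ}$.

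\section{The Relationship Between $C_q^{pre,vec}(W)$ and $C(W)$}
A pre-processor that has found the message must still produce a sequence which makes the decoder select it. The following notion describes when this is possible.

\begin{definition}\label{def:sep}
The metric $q$ \emph{separates} $\calS\subseteq\calX$ if there is a map $\phi:\calS\to\calZ$ such that
\begin{equation}\label{eq:sep}
\sum_{x\in\calS}q(\pi(x),\phi(x))<\sum_{x\in\calS}q(x,\phi(x))
\end{equation}
for every permutation $\pi$ of $\calS$ other than the identity.
\end{definition}

Equivalently, some square submatrix of $q$ with row set $\calS$ has a unique optimal assignment, i.e., is tropically nonsingular \cite{DSS}. Different assignments are different linear forms in $q$, so almost every metric separates every set of at most $|\calZ|$ inputs. A binary input alphabet is separated exactly when $q$ is not useless \cite[Theorem 1]{SS}.

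\begin{lemma}\label{lem:cycle}
If (\ref{eq:sep}) holds, there is $\kappa>0$ such that any two distinct sequences $\bx,\bx'$ over $\calS$ of the same length and type satisfy
$q(\bx',\phi(\bx))\le q(\bx,\phi(\bx))-\kappa$.
\end{lemma}
\begin{proof}
Let $\kappa$ be the least slack in (\ref{eq:sep}). Draw an arc from $x_i$ to $x_i'$ whenever they differ. The types are equal, so all in-degrees equal the out-degrees and the arcs split into simple cycles. Each cycle is a non-identity permutation of $\calS$, and contributes at most $-\kappa$ to $q(\bx',\phi(\bx))-q(\bx,\phi(\bx))$.
\end{proof}

\begin{theorem}\label{th:vec}
The equality $C_q^{pre,vec}(W)=C(W)$ holds for every channel $W$ from $\calX$ to $\calY$ if and only if $q$ separates every set of at most $|\calY|$ inputs. In particular, if $\calZ=\calY$ it holds for almost every metric.
\end{theorem}

Every DMC has a capacity-achieving distribution supported on at most $|\calY|$ inputs \cite[Section 4.5]{Gallager}, so sufficiency follows from Theorem~\ref{th:ach} below. Necessity is proved in Appendix A.

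\section{Achievable Rates with a Finite Window}
For a capacity-achieving distribution $P$ with output distribution $Q$, let
\[
\imath(x,y)=\log\frac{W(y|x)}{Q(y)},\qquad V=\sum_xP(x)\,\mathrm{Var}\big[\imath(x,Y)\mid X=x\big].
\]

\begin{theorem}\label{th:ach}
If $q$ separates the support of a capacity-achieving distribution $P$, then
\[
C_q^{(k)}(W)\ge C-\sqrt{\frac{V\log k}{k}}-O(k^{-1/2}).
\]
\end{theorem}
\begin{proof}
We may assume that $C>0$ and that $k$ is large. Take a type of length $k$ with the support of $P$ and within $O(1/k)$ of $P$. When a sequence $\bx$ of this type is sent, $\imath(\bx,\bY)=\sum_i\imath(x_i,Y_i)$ has mean $kC$ and variance $kV+O(1)$. Say that $\bx$ \emph{passes} if $\imath(\bx,\bY)\ge t_k:=kC-\sqrt{Vk\log k}$. By the Berry--Esseen theorem, the transmitted sequence fails to pass with probability $O(k^{-1/2})$. If $V=0$ it always passes.

The uniform law on the type class is at most $k^{O(1)}P^k$. By Markov's inequality, a sequence drawn from it independently of $\bY$ passes with probability at most $k^{O(1)}e^{-t_k}$. Random selection and expurgation therefore give $J$ sequences of this type, with $\log J=t_k-O(\log k)$, such that whichever is sent, some other one passes with probability at most $k^{-3}$. In particular they are distinct. They form the inner code.

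The pre-processor works on blocks of length $k$. If exactly one inner codeword $\bx$ passes, it outputs $\phi(\bx)$. Otherwise it \emph{erases} by outputting a constant sequence, which gives all inner codewords the same metric. For every inner codeword, a block is erased with probability at most some $\epsilon_k=\Theta(k^{-1/2})$, and decoded wrongly with probability at most $k^{-3}$.

Let $d=2\epsilon_k+1/k$. By the Gilbert--Varshamov bound there is an outer code of length $N$ over $J$ letters, with minimum distance at least $dN$ and at least $J^{(1-d)N}2^{-N}$ words. With probability tending to one as $N\to\infty$, at most $2\epsilon_kN$ blocks are erased and at most $2k^{-3}N$ are wrong. By Lemma~\ref{lem:cycle}, the metric of the transmitted codeword then exceeds every other by at least
\[
N\big[\kappa(d-2\epsilon_k-2k^{-3})-4k^{-2}\max|q|\big]>0 .
\]
The rate is at least $[(1-d)\log J-\log2]/k$, which gives the claim.
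\end{proof}

\section{Upper Bounds on the Capacity with a Finite Window}
\begin{definition}
A channel $W$ is \emph{regular} if $C>0$, the capacity-achieving input distribution $P$ is unique, and some output $y_0$ has $\beta:=\min_xW(y_0|x)>0$.
\end{definition}

We discard outputs that no input can produce, so that $Q>0$. Let $\Pi(x|y)=P(x)W(y|x)/Q(y)$, and let $H^*$ be the entropy of the random vector $\Pi(\cdot|Y)$ for $Y\sim Q$. If distinct outputs have distinct posteriors, then $H^*=H(Q)$.

\subsection{Two Lemmas}
Let $W_\tau$ be the channel that applies $W$ and then overwrites the output by $y_0$ with probability $\tau$. The first lemma concerns a code whose loss is small relative to $\tau$. Over $W_\tau$, such a code has nearly the symbol posteriors of uncoded transmission, and its output cannot be compressed below $H^*$ without losing information.

\begin{lemma}\label{lem:inc}
Let $W$ be regular. For every $\epsilon>0$ there is $\eta>0$ with the following property. Let $L\ge1$ and $0<\tau\le\eta$. Let $\bX$ be any random vector in $\calX^L$, let $\bY'$ be its output through $W$, and obtain $\tY$ from $\bY'$ by overwriting each entry by $y_0$ independently with probability $\tau$. If $I(\bX;\bY')\ge L(C-\eta\tau)$, then:
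\begin{enumerate}
\item[(a)] $\sum_i\EE\big\|P_{X_i|\tY}-\Pi(\cdot|\widetilde Y_i)\big\|\le\epsilon L$ and $\sum_i\|P_{X_i}-P\|\le\epsilon L$;
\item[(b)] every function $G$ of $\tY$ with $I(\bX;G)\ge L(C-\eta)$ has $H(G)\ge L(H^*-\epsilon)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Here $o(1)$ denotes a term that vanishes as $\eta\to0$, uniformly in $L$, $\tau$ and the law of $\bX$. Let $B$ be the set of positions that are not overwritten. For each fixed value of $B$,
\[
I(\bX;\bY')\le|B|C+\sum_{i\notin B}I(X_i;Y'_i|\bY'_B),
\]
so $\sum_{i\notin B}[C-I(X_i;Y_i'|\bY'_B)]\le L\eta\tau$. The event $i\notin B$ has probability $\tau$ and is independent of $B_i=B\setminus\{i\}$. Averaging over $B$ gives
\begin{equation}\label{eq:ext}
\sum_i\big[C-I(X_i;Y_i'|B_i,\bY'_{B_i})\big]\le L\eta .
\end{equation}
Let $\tY_{\sim i}$ be $\tY$ without its $i$th entry, and let $\theta_i=P_{X_i|\tY_{\sim i}}$. The information in (\ref{eq:ext}) equals $H(Y_i'|B_i,\bY'_{B_i})-H(Y_i'|X_i)$, and $\tY_{\sim i}$ is a function of $(B_i,\bY'_{B_i})$. Hence $\sum_i\EE[C-I(\theta_i,W)]\le L\eta$, where $I(\theta,W)$ is the mutual information for input law $\theta$. The continuous function $C-I(\cdot,W)\ge0$ vanishes only at $P$, so compactness gives
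\begin{equation}\label{eq:theta}
\frac1L\sum_i\EE\|\theta_i-P\|=o(1).
\end{equation}
Given $\tY_{\sim i}$, the pair $(X_i,\widetilde Y_i)$ has law $\theta_i\times W_\tau$, which is within $\|\theta_i-P\|+2\tau$ of $P\times W$. If two joint laws are at distance $d$, their conditional laws are at average distance at most $2d$. Together with $P_{X_i}=\EE\theta_i$, this proves (a), with $o(1)$ in place of $\epsilon$.

Put $T_i=\Pi(\cdot|\widetilde Y_i)$. By (\ref{eq:theta}) and uniform continuity of entropy,
\begin{equation}\label{eq:HT}
H(\bT)\ge\sum_iH(T_i|\tY_{\sim i})\ge L(H^*-o(1)).
\end{equation}
Let $\Xi=(\bX^{(1)},\dots,\bX^{(m)})$ consist of $m$ conditionally independent samples from $P_{\bX|\tY}$. The empirical law of their $i$th entries is at expected distance at most $\sqrt{|\calX|/m}$ from $P_{X_i|\tY}$. Round it to the nearest of the finitely many possible values of $T_i$. By (a), this estimates $T_i$ with an error probability whose average over $i$ is $O(m^{-1/2})+o(1)$. By Fano's inequality we can fix $m$, depending only on $\epsilon$ and $W$, so that $H(\bT|\Xi)\le\epsilon L/2$ for all small $\eta$. Moreover,
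\begin{align*}
I(\Xi;\bT|G)&\le I(\Xi;\tY|G)=H(\Xi|G)-mH(\bX|\tY)\\
&\le m\big[H(\bX|G)-H(\bX|\tY)\big]=m\big[I(\bX;\tY)-I(\bX;G)\big]\le mL\eta .
\end{align*}
Thus $H(\bT|G)\le L(\epsilon/2+m\eta)$. Since $H(G)\ge H(\bT)-H(\bT|G)$, part (b) follows from (\ref{eq:HT}) for small $\eta$.
\end{proof}

The second lemma shows that the true channel behaves like $W_\tau$ on a non-negligible fraction of blocks.

\begin{lemma}\label{lem:state}
Let $W$ be regular, let $L\ge256$, and put
\begin{equation}\label{eq:taup}
\tau=\sqrt{\frac{\beta\log L}{8L}},\qquad p=\frac12L^{-1/4}.
\end{equation}
There are channels $K_0,K_1$ from $\calX^L$ to $\calY^L$ with $W^L=(1-p)K_0+pK_1$, such that for every $\bx$ the total variation distance between $K_1(\cdot|\bx)$ and $W_\tau^L(\cdot|\bx)$ is at most $L^{-1/8}$.
\end{lemma}
\begin{proof}
Summing over the support of $W(\cdot|x)$,
\[
\sum_y\frac{W_\tau(y|x)^2}{W(y|x)}=1+\tau^2\Big(\frac1{W(y_0|x)}-1\Big)\le e^{\tau^2/\beta}.
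\]
So under $W_\tau^L(\cdot|\bx)$ the ratio $W_\tau^L/W^L$ has mean at most $L^{1/8}$, and exceeds $L^{1/4}$ with probability at most $L^{-1/8}\le1/2$. Let $K_1(\cdot|\bx)$ be $W_\tau^L(\cdot|\bx)$ conditioned on the ratio being at most $L^{1/4}$. Then $pK_1\le W^L$, and the remainder defines $K_0$.
\end{proof}

\subsection{Coarse Decoders}
\begin{theorem}\label{th:coarse}
Let $W$ be regular and $\log|\calZ|<H^*$. There is $c>0$ such that for all sufficiently large $k$ and every metric $q$,
\begin{equation}\label{eq:conv}
C_q^{(k)}(W)\le C-c\sqrt{\frac{\log k}{k}} .
\end{equation}
\end{theorem}

To prove this we cut time into blocks of length $L$ proportional to $k$. At a rate violating (\ref{eq:conv}), the fraction $p$ of blocks that use $K_1$ is much larger than the gap to capacity. The pre-processor must therefore preserve nearly all the information in those blocks, which Lemma~\ref{lem:inc} rules out. See Appendix B.

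\subsection{Decoders with Full Resolution}
Now let $\calZ=\calY$. The pre-processor could forward $\bY$ unchanged, so a converse must use the metric. For a permutation $\sigma$ of $\calY$ let
\[
q_\sigma(x,y)=q(x,\sigma(y)),\qquad v(\sigma)=\sum_{x,y}P(x)W(y|x)q_\sigma(x,y),
\]
and let $q_{ML}(x,y)=\log W(y|x)$. The condition $H^*=\log|\calY|$ below says that $Q$ is uniform and that distinct outputs have distinct posteriors.

\begin{theorem}\label{th:full}
Let $\calZ=\calY$, and let $W$ be regular and strictly positive, with $H^*=\log|\calY|$. Suppose that $C_{q_\sigma+tq_{ML}}(W)<C$ for some maximizer $\sigma$ of $v$ and some $t>0$. Then (\ref{eq:conv}) holds for some $c>0$ and all sufficiently large $k$.
\end{theorem}

The hypothesis involves no pre-processor with memory. The next lemma turns it into a competing codeword, and Appendix C uses that competitor on the blocks that pass through $K_1$.

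\begin{lemma}\label{lem:comp}
Let $W$ be strictly positive, let $\rho$ be a metric on $\calX\times\calY$, and let $t>0$. Let $\bX$ be any random vector in $\calX^l$, with channel output $\bY$. There is a pair $(\bar\bX,\bar\bY)$ with the same two marginal laws as $(\bX,\bY)$ such that
\[
\EE\rho(\bar\bX,\bar\bY)\ge\EE\rho(\bX,\bY)+t\big[I(\bX;\bY)-l\,C_{\rho+tq_{ML}}(W)\big].
\]
\end{lemma}
\begin{proof}
Choose the coupling that maximizes $\EE\rho(\bar\bX,\bar\bY)$. By linear programming duality, this maximum equals $\EE u(\bX)+\EE w(\bY)$ for some functions with $u(\bx)+w(\by)\ge\rho(\bx,\by)$. The LM rate of the product channel is achievable \cite{CN,MKLS}, \cite[Chapter 2]{Book}. In dual form, this says that for every metric $\rho'$, every $s\ge0$ and every function $h$ on $\calX^l$,
\[
l\,C_{\rho'}(W)\ge\EE\log\frac{e^{s\rho'(\bX,\bY)+h(\bX)}}{\sum_{\bx}P_{\bX}(\bx)e^{s\rho'(\bx,\bY)+h(\bx)}} .
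\]
Take $\rho'=\rho+tq_{ML}$, $s=1/t$ and $h=-u/t$. The numerator is $W^l(\bY|\bX)e^{[\rho(\bX,\bY)-u(\bX)]/t}$, and the denominator is at most $P_{\bY}(\bY)e^{w(\bY)/t}$. The right-hand side is therefore at least $I(\bX;\bY)+[\EE\rho(\bX,\bY)-\EE\rho(\bar\bX,\bar\bY)]/t$.
\end{proof}

\section{The Order of the Gap to Capacity}
\subsection{Main Theorem}
\begin{theorem}\label{th:main}
Let $W$ be regular.
\begin{enumerate}
\item[(a)] If $\log|\calZ|<H^*$, then (\ref{eq:law}) holds for every metric that separates the support of $P$. If this support has at most $|\calZ|$ elements, almost every metric does so.
\item[(b)] If $\calZ=\calY$, $W$ is strictly positive and $H^*=\log|\calY|$, then for almost every metric $q$, either $C_{q_\sigma}(W)=C$ for some permutation $\sigma$, or (\ref{eq:law}) holds.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) combines Theorems~\ref{th:ach} and~\ref{th:coarse}.

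For (b), let $\mathcal{F}=\{\rho:C_\rho(W)<C\}$. This is a Borel set, since there are countably many codebooks and the error probability of each is a Borel function of $\rho$. Let $\mathcal{N}$ be the Borel set of those $\rho\in\mathcal{F}$ for which $\{t>0:\rho+tq_{ML}\in\mathcal{F}\}$ has measure zero. On a line in the direction $q_{ML}$ that meets $\mathcal{N}$, the set $\mathcal{F}$ is null beyond every point of $\mathcal{N}$, and hence beyond the infimum of these points. As $\mathcal{N}\subseteq\mathcal{F}$, the set $\mathcal{N}$ is null on every such line. By Fubini's theorem it is null.

The unique optimal $P$ is supported on at most $|\calY|$ inputs. Thus almost every $q$ separates its support and has $q_\sigma\notin\mathcal{N}$ for all $\sigma$. For such a $q$, let $\sigma$ maximize $v$. If $C_{q_\sigma}(W)<C$, then $q_\sigma\in\mathcal{F}\setminus\mathcal{N}$, so Theorems~\ref{th:ach} and~\ref{th:full} both apply.
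\end{proof}

\subsection{Examples}
\subsubsection{Hard-Decision Decoding}
Let $W$ be BPSK in Gaussian noise followed by a symmetric quantizer with an even number of intervals, at least four, and let the decoder use Hamming distance on $\calZ=\calX$. The channel is regular. Its outputs have distinct posteriors, their sign is uniform and their magnitude is not constant, so $H^*>\log2$. By Theorem~\ref{th:main}(a), (\ref{eq:law}) holds. The same is true for the binary erasure channel with erasure probability $0<\alpha\le3/4$, where $H^*=h_b(\alpha)+(1-\alpha)\log2>\log2$ and $h_b$ is the binary entropy.

\subsubsection{Modulo-Additive Noise}
Let $W(y|x)=\nu(y-x\bmod r)$, where $\nu$ is strictly positive and has no vanishing Fourier coefficient. The matrix $W$ is invertible and doubly stochastic, so Theorem~\ref{th:main}(b) applies.

The second alternative can be checked directly in some cases. Let $r=3$, let the three values of $\nu$ be distinct, and let $q(x,z)=-(x-z)^2$ on $\{0,1,2\}$. This metric separates $\calX$. Fix any $\sigma$, put $y_j=\sigma^{-1}(j-1)$ for $j=1,2,3$, and let $\rho=q_\sigma+tq_{ML}$ with $t>0$ small. Then $\rho(x,y_{j+1})-\rho(x,y_j)$ is strictly increasing in $x$. As in \cite{KG}, changing $y_j$ to $y_{j+1}$ when the input is $2$, or $y_{j+1}$ to $y_j$ when the input is $0$, cannot spoil a correct decision. Hence $C_\rho(W)$ is at most the Shannon capacity of any channel obtained by moving probability in these directions.

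Moving probability from $y$ to $y'$ under input $x$ changes the Shannon capacity at the rate $\frac13\log[W(y'|x)/W(y|x)]$. So $C_\rho(W)<C$ unless $W(y_j|2)$ increases and $W(y_j|0)$ decreases in $j$. That would make both $W(y_2|2)$ and $W(y_2|0)$ the median value of $\nu$, which is impossible. By Theorems~\ref{th:ach} and~\ref{th:full}, (\ref{eq:law}) holds for $q$, and by the same argument for every metric near $q$.

\section{Conclusion}
In the setting of \cite{SS}, vectorwise pre-processing removes the entire loss of almost every metric. In the two regimes of Theorem~\ref{th:main} we determined the order at which a finite window approaches this limit. Whenever (\ref{eq:law}) holds there, decoding short blocks and re-encoding them is order-optimal, which is a finite-window counterpart of the separation principle of \cite{SS}.

We have not determined the constant in (\ref{eq:law}), nor characterized the metrics in the first alternative of Theorem~\ref{th:main}(b). Our converses do not cover $H^*<\log|\calZ|$, or pre-processors with bounded look-ahead and unlimited memory of the past.

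\appendix
\subsection{Proof of Theorem~\ref{th:vec}}
It remains to prove necessity. We use a rank argument in the manner of \cite{Haemers,DSS}. Suppose that $q$ does not separate $\calS$, where $|\calS|\le|\calY|$. Rows of a real matrix that are not the row set of a tropically nonsingular submatrix are tropically dependent \cite{IR,AGG}. That is, there is $u:\calS\to\mathbb{R}\cup\{-\infty\}$, not identically $-\infty$, such that for every $z$ the maximum of $q(x,z)+u(x)$ over $\calS$ is attained at least twice. Delete from $\calS$ the inputs with $u=-\infty$, and let $s=|\calS|\ge2$.

For each $z$ choose a maximizer $x_z$. For $t>0$ and $x\in\calS$ put $F_t(x,z)=c_t(x,z)e^{tq(x,z)}$, where $c_t(x,z)=1$ for $x\ne x_z$, and $c_t(x_z,z)$ is chosen so that $\sum_xe^{tu(x)}F_t(x,z)=0$. Since there is a second maximizer, $c_t(x_z,z)\in[-s,-1]$. The matrix $F_t$ has rank at most $s-1$.

Suppose that $\bx_1,\dots,\bx_M\in\calS^l$ have nonempty decision regions, and pick $\bz_j$ in the $j$th region. The matrix with entries $F_t^{\otimes l}(\bx_i,\bz_j)/F_t^{\otimes l}(\bx_j,\bz_j)$ tends to the identity as $t\to\infty$. Therefore
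\begin{equation}\label{eq:rank}
M\le(s-1)^l .
\end{equation}

Let $W$ be noiseless on $\calS$, and let every other input produce the uniform law on the same $s$ outputs. Then $C=\log s$. Suppose that a sequence of codes has rate tending to $\log s$ and $P_e\to0$. If $\alpha_n$ is the expected fraction of symbols outside $\calS$, then $I(\bX;\bY)\le n(1-\alpha_n)\log s$, so $\alpha_n\to0$ by Fano's inequality. For large $n$, at least a quarter of the codewords have a nonempty decision region and at most $2\alpha_nn$ symbols outside $\calS$. Group them by the positions and values of those symbols. There are $e^{o(n)}$ groups. Within a group those symbols add the same amount to every metric, so by (\ref{eq:rank}) each group has at most $(s-1)^n$ members. This contradicts the rate. \hfill$\square$

\subsection{Proof of Theorem~\ref{th:coarse}}
The construction up to (\ref{eq:HG}) uses only the regularity of $W$, and is used again in Appendix C.

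Fix $0<\epsilon<1/4$ and let $\eta$ be given by Lemma~\ref{lem:inc}. Put $L=k\lceil1/\epsilon\rceil$, take $\tau$ and $p$ from (\ref{eq:taup}), and set $\delta=\eta\tau/4$. Then $\delta\ge c\sqrt{\log k/k}$, where $c>0$ depends only on $\epsilon$ and $W$. From now on $o(\cdot)$ refers to $k\to\infty$ with $\epsilon$ fixed, uniformly over codes and pre-processors. Note that
\begin{equation}\label{eq:scales}
\delta=o(p),\qquad 1/L=o(p).
\end{equation}

Suppose that $k$ is large and $C_q^{(k)}(W)>C-\delta$. We may fix $\Omega$ at a value that does not increase $P_e$. We may also pad the codewords and the processed sequence with fixed symbols, so that $n=NL$. By Fano's inequality there is then a code, with a deterministic pre-processor of window $k$, such that
\begin{equation}\label{eq:code}
P_e\le\delta,\qquad I(\bX;\bZ)\ge n(C-2\delta).
\end{equation}

Split time into $N$ blocks of length $L$, indexed by $b$. Call a position \emph{inner} if it is not among the first $k$ or last $k$ of its block. Let $G_b=g_b(\bY_b)$ consist of the symbols $Z_i$ at the inner positions of block $b$, together with the first $2k$ and last $2k$ entries of $\bY_b$. The window condition makes $G_b$ a function of $\bY_b$ alone, and makes $\bZ$ a function of $\bG=(G_1,\dots,G_N)$. Since the channel is memoryless,
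\[
n(C-2\delta)\le I(\bX;\bG)\le\sum_bI(\bX_b;G_b).
\]
Each term is at most $LC$. Hence the set $\calB$ of blocks with $I(\bX_b;G_b)\ge L(C-4\delta)$ has at least $N/2$ elements.

By Lemma~\ref{lem:state} we may generate $\bY_b$ through $K_{S_b}$, where the $S_b$ are i.i.d.\ Bernoulli($p$) and independent of $\bX$. When $S_b=1$ we also generate $\bY'_b$ and $\tY_b$, related to $\bX_b$ as in Lemma~\ref{lem:inc}, and coupled with $\bY_b$ so that $\bY_b\ne\tY_b$ has conditional probability at most $L^{-1/8}$. Given $\bX$, all of this is done independently across blocks.

Given $S_b=1$, the vectors $\bY_b$ and $\bY_b'$ differ in an expected fraction $o(1)$ of positions. Also, $G_b$ and $\widetilde G_b=g_b(\tY_b)$ take at most $|\calY|^L$ values and agree with probability $1-o(1)$. By Fano's inequality, exchanging the members of either pair changes an entropy or a mutual information by $o(L)$.

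Let $b\in\calB$. Then
\begin{equation}\label{eq:hyp1}
I(\bX_b;\bY'_b|S_b=1)=I(\bX_b;\bY_b)\ge L(C-4\delta)=L(C-\eta\tau).
\end{equation}
Furthermore,
\[
p\,I(\bX_b;\bY_b|G_b,S_b=1)\le I(\bX_b;\bY_b,S_b|G_b)\le I(\bX_b;\bY_b|G_b)+\log2\le4\delta L+\log 2 .
\]
By (\ref{eq:scales}), $I(\bX_b;\bY_b|G_b,S_b=1)=o(L)$. Consequently,
\begin{equation}\label{eq:hyp2}
I(\bX_b;\widetilde G_b|S_b=1)\ge I(\bX_b;\bY_b|S_b=1)-o(L)\ge I(\bX_b;\bY'_b|S_b=1)-o(L)\ge LC-o(L).
\end{equation}
For large $k$ we have $\tau\le\eta$, and (\ref{eq:hyp1})--(\ref{eq:hyp2}) show that both parts of Lemma~\ref{lem:inc} apply to block $b$ given $S_b=1$. Part (b) yields
\begin{equation}\label{eq:HG}
H(G_b|S_b=1)\ge L(H^*-2\epsilon),\qquad b\in\calB .
\end{equation}

On the other hand, counting the values of $G_b$ and using $k\le\epsilon L$ gives
\[
H(G_b|S_b=1)\le L(\log|\calZ|+4\epsilon\log|\calY|).
\]
As $\log|\calZ|<H^*$, this contradicts (\ref{eq:HG}) for an $\epsilon$ that depends only on $W$ and $|\calZ|$. \hfill$\square$

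\subsection{Proof of Theorem~\ref{th:full}}
Let $r=|\calY|$ and $\gamma=C-C_{q_\sigma+tq_{ML}}(W)>0$. Suppose that $C_q^{(k)}(W)>C-\delta$, and keep the construction of Appendix B up to (\ref{eq:HG}). We write $\epsilon'$ for a bound, not always the same, that depends only on $(\epsilon,W,q,t)$, tends to zero with $\epsilon$, and is valid for all sufficiently large $k$.

Let $A$ be the set of positions in those blocks $b\in\calB$ that have $S_b=1$, and let
\[
a=\EE|A|=pL|\calB|\ge pn/2 .
\]
By (\ref{eq:scales}), both $n\delta$ and $N$ are $o(a)$. Put $U_b=*$ if block $b$ lies in $A$, and $U_b=\bY_b$ otherwise. Then $\bU=(U_1,\dots,U_N)$ determines $A$. Conditionally on $\bU$, the vector $\bY'_A$ is the output of the memoryless channel $W$ with input $\bX_A$.

\emph{Step 1: the processed symbols on $A$ are almost uniform.}
By (\ref{eq:code}),
\[
\sum_bH(\bY_b)-H(\bY)=\sum_bI(\bX_b;\bY_b)-I(\bX;\bY)\le2n\delta .
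\]
The left-hand side is the divergence of a joint law from the product of its marginals. It grows by at most $N\log2$ when each $\bY_b$ is replaced by $(\bY_b,S_b)$, and does not grow when that pair is replaced by its function $(U_b,G_b)$. Using $H(\bU)\le\sum_bH(U_b)$ and (\ref{eq:HG}), we get
\[
H(\bG|\bU)\ge\sum_bH(G_b|U_b)-o(a)=p\sum_{b\in\calB}H(G_b|S_b=1)-o(a)\ge a(\log r-\epsilon').
\]
Given $\bU$, the vector $\bG$ is a function of $\bZ_A$ and at most $4\epsilon|A|$ channel outputs. It is also a function of $\bY_A$, and $H(\bY_A|\bY_A',\bU)=o(a)$ by Fano's inequality applied to each block. Hence
\begin{equation}\label{eq:unif}
H(\bZ_A|\bU)\ge a(\log r-\epsilon'),\qquad H(\bY'_A|\bU)\ge a(\log r-\epsilon').
\end{equation}

\emph{Step 2: the metric of the transmitted codeword.}
Define the probability law
\[
\mu(y,z)=\frac1a\,\EE\big|\{i\in A:\widetilde Y_i=y,\ Z_i=z\}\big| .
\]
By Lemma~\ref{lem:inc}(a), the input law averaged over $A$ in the same way is within $\epsilon$ of $P$. So the first marginal of $\mu$ is within $\epsilon'$ of the uniform law $Q$. By subadditivity and concavity of entropy, the second marginal has entropy at least $H(\bZ_A|\bU)/a$. By (\ref{eq:unif}) it too is within $\epsilon'$ of uniform.

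All but a fraction $2\epsilon$ of $A$ consists of inner positions. At an inner position of block $b$, given $S_b=1$, the symbol $Z_i$ agrees with a function of $\tY_b$ with probability $1-o(1)$. Conditioning on $\tY_b$ and applying Lemma~\ref{lem:inc}(a) gives
\[
\EE q(\bX_A,\bZ_A)\le a\Big[\sum_{x,y,z}\mu(y,z)\Pi(x|y)q(x,z)+\epsilon'\Big].
\]
By Birkhoff's theorem, the maximum of this sum over laws $\mu$ with exactly uniform marginals is attained at a permutation, and so equals $v(\sigma)$. By compactness,
\begin{equation}\label{eq:true}
\EE q(\bX_A,\bZ_A)\le a\,[v(\sigma)+\epsilon'] .
\end{equation}

\emph{Step 3: a competitor with a larger metric.}
The averaged input law on $A$ is within $\epsilon$ of $P$, and $C=\log r-\sum_xP(x)H(W(\cdot|x))$. Together with (\ref{eq:unif}), this gives
\[
I(\bX_A;\bY'_A|\bU)\ge a(C-\epsilon'),\qquad \EE q_\sigma(\bX_A,\bY_A')\ge a\,[v(\sigma)-\epsilon'] .
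\]
Apply Lemma~\ref{lem:comp} with $\rho=q_\sigma$ for each value of $\bU$. We obtain a pair $(\bar\bX_A,\bar\bY_A)$ whose two marginal laws given $\bU$ are those of $\bX_A$ and $\bY_A'$, and which satisfies
\[
\EE q_\sigma(\bar\bX_A,\bar\bY_A)\ge a\,[v(\sigma)+t\gamma-\epsilon'] .
\]

Marton's inequality \cite{Marton} states that a law on $\calY^l$ with entropy $l\log r-D$ can be coupled with the uniform law at expected Hamming distance at most $\sqrt{lD}$. Apply it, given $\bU$, to both $\bZ_A$ and $\sigma(\bar\bY_A)$. By (\ref{eq:unif}), the triangle inequality and the Cauchy--Schwarz inequality, these two vectors can be coupled given $\bU$ with overall expected Hamming distance at most $\epsilon'a$.

Draw $\bar\bY_A$ given $(\bU,\bZ_A)$ according to this coupling, and then draw $\bar\bX_A$ given $(\bU,\bar\bY_A)$. Finally draw the remaining entries of $\bar\bX$ using the conditional law of $\bX$ given $(\bU,\bX_A)$, evaluated at $(\bU,\bar\bX_A)$. Then $(\bar\bX,\bU)$ has the same law as $(\bX,\bU)$, and
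\begin{equation}\label{eq:false}
\EE q(\bar\bX_A,\bZ_A)\ge a\,[v(\sigma)+t\gamma-\epsilon'] .
\end{equation}

\emph{Step 4: contradiction.}
If position $i$ is at distance more than $k$ from $A$, then $Z_i$ is determined by $\bU$. Such positions therefore contribute zero to $\EE[q(\bar\bX,\bZ)-q(\bX,\bZ)]$. At most $2\epsilon|A|$ other positions lie outside $A$. By (\ref{eq:true}) and (\ref{eq:false}),
\[
\EE\big[q(\bar\bX,\bZ)-q(\bX,\bZ)\big]\ge a(t\gamma-\epsilon').
\]
However, $\bar\bX$ is a codeword, so the difference is positive only when the decoder errs. Its expectation is thus at most $2n\delta\max|q|=o(a)$. Choosing $\epsilon$ so that $\epsilon'<t\gamma/2$ gives a contradiction for all large $k$. Hence $C_q^{(k)}(W)\le C-\delta$, which proves (\ref{eq:conv}). \hfill$\square$

\end{document}
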